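\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\par\smallskip\noindent\textbf{#1.} }{\hfill\rule{0.6em}{0.6em}\par\smallskip}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\Iacc}{I_{\mathrm{acc}}}
\newcommand{\Rea}{R_0^{\mathrm{ea}}}
\def\cC{{\cal C}} \def\cK{{\cal K}} \def\cM{{\cal M}}
\def\cR{{\cal R}} \def\cV{{\cal V}} \def\cX{{\cal X}}

\begin{document}

\title{Source Compression with an\\ Overhearing Quantum Helper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A helper who must measure his quantum side information $B$ cannot in general bring the compression rate of a classical source $X$ down to $H(X|B)$, even over an unlimited classical link. We ask how much of the encoder's message he must overhear, before measuring, for this rate to be restored. The answer is the conditional graph entropy of the graph that joins two source letters when their quantum states do not commute. We prove this, with or without entanglement between encoder and helper, for a class that contains all sources without orthogonal states, all pure-state sources and all qubit sources. Outside this class the formula can fail, and entanglement can help. For every finite source we also characterise when the helper must overhear the whole message, and give the entanglement-assisted trade-off in terms of an auxiliary system of unbounded dimension.
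\end{abstract}

\section{Introduction}

A decoder who observes side information $Y$ can recover a source $X$ from a description of rate $H(X|Y)$ \cite{SW}. Wyner \cite{Wyner} and Ahlswede and K\"orner \cite{AK} moved the side information to a helper with a rate-limited link. Once that link is wide enough, the move costs nothing, since the helper forwards $Y$. Letting the helper listen to the encoder, a form of cooperation studied by Kaspi and Berger \cite{KB}, then has no effect on the encoder's rate.

Quantum side information behaves differently. Let the letter $x$ be accompanied by a state $\rho_x$ of a system $B$. If the decoder holds $B$, Devetak and Winter \cite{DW} showed that the optimal rate is
\begin{equation}\label{eq:DW}
R_1=H(X|B).
\end{equation}
Hsieh and Watanabe \cite{HW,HW2} found the rate region when $B$ is held by a helper with a classical link. They observed that even an unlimited link gives only
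\begin{equation}\label{eq:HW}
R_1=H(X)-\Iacc,
\end{equation}
where $\Iacc$ is the accessible information. This exceeds (\ref{eq:DW}) unless the $\rho_x$ commute. The two settings differ only in timing: in the first, $B$ is measured after the encoder's message is known, and in the second, before.

That a message received before a measurement can be worth more than its length is the locking effect of DiVincenzo \emph{et al.} \cite{Lock}. Boixo \emph{et al.} \cite{Boixo} interpreted the difference between (\ref{eq:HW}) and (\ref{eq:DW}), the discord of the source, as the amount unlocked by the complete Devetak--Winter message. Thus overhearing at rate $H(X|B)$ suffices. To our knowledge, the rate that is necessary has not been determined. The general bound of \cite{Lock} on the unlocked information is exponential in the message length, and gives no constraint at positive rates.

In this work, the helper overhears a part of the message, of rate $R_0$, and his own link is unlimited. We look for the threshold $R_0^*$ at which the encoder's total rate reaches (\ref{eq:DW}). Let $G$ be the graph joining $x$ and $y$ when $[\rho_x,\rho_y]\ne0$. Our main result (Theorem~\ref{thm:main}) is
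\begin{equation}\label{eq:intro}
R_0^*=H_G(X|B)
\end{equation}
for the sources we call regular. These include all sources with no two orthogonal states, all pure-state sources and all qubit sources. The right-hand side is K\"orner's graph entropy \cite{Korner}, in the conditional form of Orlitsky and Roche \cite{OR}, with a quantum system in the condition. In particular, if no two states commute, the helper must overhear essentially everything, however small the discord is.

Some hypothesis is necessary. We construct a source for which $H_G$ is not additive and (\ref{eq:intro}) fails, and another for which shared entanglement lowers the threshold (Theorem~\ref{thm:counter}). For arbitrary sources we give the entanglement-assisted region (Theorem~\ref{thm:region}) and show that a small rate $R_0$ saves $O(\sqrt{R_0})$, an order attained by the BB84 source (Theorem~\ref{thm:small}).

Theorem~\ref{thm:region} combines known tools: the converse techniques of \cite{WZ,HW}, channel simulation \cite{LD} and state redistribution \cite{YD}. The main difficulty lies in the converse of (\ref{eq:intro}), where a quantum auxiliary system of unbounded dimension has to be replaced by a random independent set. We start from the recoverability of states of small discord \cite{FR,SeW} and prove a dimension-free rounding lemma, in the spirit of results on almost commuting matrices \cite{Glebsky}. Our counterexamples use the Frankl--R\"odl theorem \cite{FRo}, a familiar source of quantum advantages in communication \cite{BCW,BCT}. Entanglement is also known to help in zero-error coding with classical side information \cite{Briet}.

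\emph{Notations.} Alphabets and dimensions are finite, logarithms are binary, and $h$ is the binary entropy. The source is $\rho_{XB}=\sum_{x\in\cX}p(x)\proj{x}\otimes\rho_x$, with all $p(x)>0$. An \emph{extension} is a state
\begin{equation}\label{eq:ext}
\sigma_{XWB}=\sum_x p(x)\proj{x}\otimes\omega_x\otimes\rho_x .
\end{equation}
It is \emph{classical} if the $\omega_x$ are diagonal in a common basis. We write $\psi$ for $\proj{\psi}$. Fidelity and affinity are
\[
F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1,\qquad A(\rho,\tau)=\Tr\sqrt\rho\sqrt\tau .
\]
Both are multiplicative under tensor products and non-decreasing under channels (for $A$, see \cite{Petz}). We will use the Powers--St\o rmer inequality \cite{PS},
\begin{equation}\label{eq:PS}
\|\sqrt\rho-\sqrt\tau\|_2^2\le\|\rho-\tau\|_1\qquad(\rho,\tau\ge0),
\end{equation}
and the Fawzi--Renner theorem \cite{FR}: for any state $\tau_{XCQ}$, some channel $\cR:C\to CQ$ satisfies
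\begin{equation}\label{eq:FR}
F(\tau_{XCQ},\cR(\tau_{XC}))\ge2^{-I(X;Q|C)/2}.
\end{equation}

Section~\ref{sec:main} contains the model, the results and their proofs. Section~\ref{sec:end} discusses what remains open.

\section{Classical Source Compression with an Overhearing Quantum Helper}\label{sec:main}

Alice holds $X^n$ and the helper Bob holds $B^n$, in the state $\rho_{XB}^{\otimes n}$. The decoder Charlie wants $X^n$. An $(n,\epsilon)$ code has three parts:
\begin{itemize}
\item Alice's encoder, possibly stochastic, which maps $X^n$ to a pair $(K,M)\in\cK\times\cM$;
\item Bob's POVM on $B^n$, which may depend on $K$, and whose outcome $L$ ranges over any finite set;
\item Charlie's decoder, which maps $(K,M,L)$ to $\widehat X^n$ with $\Pr\{\widehat X^n\ne X^n\}\le\epsilon$.
\end{itemize}
In an \emph{entanglement-assisted} code, Alice and Bob also share an arbitrary state of systems $E'E$, independent of the source. Alice obtains $(K,M)$ from a measurement of $E'$ that depends on $X^n$, and Bob measures $B^nE$.

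We call $(R_0,R_1)$ \emph{achievable} if, for all $\epsilon,\delta>0$ and all large $n$, some $(n,\epsilon)$ code has
\[
\log|\cK|\le n(R_0+\delta),\qquad \log(|\cK||\cM|)\le n(R_1+\delta).
\]
Thus $R_1$ counts everything Alice sends, including the overheard part. The \emph{threshold} $R_0^*$ is the least $R_0$ for which $(R_0,H(X|B))$ is achievable. Its entanglement-assisted version is denoted by $\Rea\le R_0^*$.

\subsection{The rate region}

\begin{theorem}\label{thm:region}
For any source, the entanglement-assisted rate region is the closure of the set of pairs satisfying
\begin{align}
R_0&\ge I(X;W|B),\label{eq:R0}\\
R_1&\ge I(X;W|B)+H(X|U)\label{eq:R1}
\end{align}
for some extension (\ref{eq:ext}) and some POVM on $WB$ with outcome $U$. The pairs given by classical extensions are achievable without entanglement.
\end{theorem}

The right-hand side of (\ref{eq:R1}) equals $H(X|B)+\Delta$, where
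\begin{equation}\label{eq:Delta}
\Delta:=H(X|U)-H(X|WB)\ge0.
\end{equation}
Alice therefore pays, beyond (\ref{eq:DW}), the discord that survives once $W$ is attached to $B$.

\begin{proof}[Converse]
Consider the state after Alice's encoding. Given $X^n=x^n$, the system $B^n$ is in the state $\bigotimes_t\rho_{x_t}$ and is uncorrelated with $KE$. Put
\[
W_t=(K,E,X_{<t},B_{>t}),\qquad U_t=(K,L,X_{<t}).
\]
Then $X_tW_tB_t$ has the form (\ref{eq:ext}). Moreover, $U_t$ can be obtained by measuring $W_tB_t$: prepare $B_{<t}$ from $X_{<t}$ and apply Bob's POVM. We have
\begin{align}
\log|\cK|&\stackrel{(a)}{\ge} I(X^n;K|EB^n)\stackrel{(b)}{=}I(X^n;KE|B^n)\notag\\
&=nH(X|B)-\sum_tH(X_t|X_{<t}KEB^n)\notag\\
&\stackrel{(c)}{=}\sum_t I(X_t;W_t|B_t).\label{eq:Kbound}
\end{align}
Here $(a)$ holds because $K$ is classical, $(b)$ because $E$ is independent of $X^nB^n$, and $(c)$ because $B_{<t}$ is independent of the other systems given $X_{<t}$. Fano's inequality gives
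\[
\log|\cM|+1+n\epsilon\log|\cX|\ge H(X^n|KL)=\sum_tH(X_t|U_t).
\]
Let $J$ be uniform on $\{1,\dots,n\}$ and set $X=X_J$, $B=B_J$, $W=(J,W_J)$ and $U=(J,U_J)$. The two sums become $nI(X;W|B)$ and $nH(X|U)$. The claim follows as $n\to\infty$ and $\epsilon,\delta\to0$.
\end{proof}

\begin{proof}[Direct Coding Theorem]
We use two known results. In both, the error is measured in trace distance and vanishes as $n\to\infty$.

\emph{Channel simulation} \cite[Thm.~3.1]{LD}. For a classical extension, Alice and Bob can turn $\rho_{XB}^{\otimes n}$ into $\sigma_{XWB}^{\otimes n}$, with $W^nB^n$ held by Bob, using common randomness and any classical rate above $I(X;W)-I(W;B)=I(X;W|B)$.

\emph{State redistribution} \cite{YD}. Given copies of a pure state on $CWBQ$, with $CW$ held by Alice and $B$ by Bob, they can transfer $W^n$ to Bob and preserve the global state, using entanglement and any qubit rate above $\frac12I(W;Q|B)$.

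For a general extension, apply the second result to
\[
\sum_x\sqrt{p(x)}\,\ket{x}_X\ket{x}_{X'}\ket{\omega_x}_{WW'}\ket{\rho_x}_{BB'},
\]
where the last two vectors are purifications, $C=X'W'$ and $Q=XB'$. Alice can prepare $X'WW'$ from $X$, and dephasing the untouched register $X$ does not increase the error. Since $I(W;XB'|B)=I(X;W|B)$, teleportation turns this into a protocol of any classical rate above $I(X;W|B)$.

In either case, call the message $K$. Bob measures each copy of $WB$ and sends $L=U^n$. Alice's $M$ is a Slepian--Wolf description of $X^n$ of rate $H(X|U)+\delta$. The law of $(X^n,U^n)$ is within vanishing variational distance of the i.i.d.\ law, so the error probability vanishes. In the classical case, we fix the common randomness to its best value.
\end{proof}

\subsection{The threshold}

Recall that $x,y$ are adjacent in $G$ if $[\rho_x,\rho_y]\ne0$. Define
\begin{equation}\label{eq:HG}
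H_G(X|B):=\min I(X;W|B),
\end{equation}
where the minimum is over classical extensions in which $W$ is an independent set of $G$ and $X\in W$ with probability one.

Call two letters \emph{compatible} if their states commute and are not orthogonal. A \emph{cluster} is a connected component of this relation. The source is \emph{regular} if every cluster $S$ satisfies at least one of the following conditions.
\begin{itemize}
\item[(A)] No two states of $S$ are orthogonal.
\item[(B)] After removing the letters whose states commute with all states of $S$, commutation is transitive on the rest of $S$.
\end{itemize}
Sources without orthogonal pairs satisfy (A). So do pure-state sources, because compatible pure states are equal. Qubit sources satisfy (B), because two qubit states other than $I/2$ commute exactly when they have the same Bloch axis.

\begin{theorem}\label{thm:main}
Every source has $R_0^*\le H_G(X|B)$. For a regular source,
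\[
R_0^*=\Rea=H_G(X|B).
\]
\end{theorem}

For example, if the $\rho_x$ are qubit states other than $I/2$, the threshold is $H(\Theta|B)$, where $\Theta$ is the Bloch axis of $\rho_X$. In higher dimensions every graph occurs. Given a graph on an ordered set $\cX$, let $P_x$ be the Pauli string with $\mathsf X$ on qubit $x$ and $\mathsf Z$ on the neighbours $y<x$. The full-rank states $\rho_x\propto I+\eta P_x$, $0<\eta<1$, fail to commute exactly on the edges. As $\eta\to0$, the side information becomes worthless, while the threshold tends to K\"orner's entropy of the graph.

The converse rests on two lemmas. Both concern sequences in which the dimension of $W$ is unrestricted. We suppress the sequence index and write $a_x=\sqrt{\omega_x}$.

\begin{lemma}\label{lem:pairs}
Fix a source, and consider extensions and POVMs with $\Delta\to0$. Let $q_x$ be the law of $U$ given $X=x$. Then
\begin{itemize}
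\item[(i)] $\|a_xa_y\|_1\to0$ if $x,y$ are adjacent;
\item[(ii)] $\|[a_x,a_y]\|_1\to0$ if $\rho_x,\rho_y$ are not orthogonal;
\item[(iii)] $F(q_x,q_y)\to0$ if $x,y$ are not compatible.
\end{itemize}
\end{lemma}

\begin{proof}
Dilate the measurement channel to an isometry $WB\to UQ$, and regard $\sigma_x=\omega_x\otimes\rho_x$ as a state of $UQ$. Then $I(X;Q|U)=\Delta$. By (\ref{eq:FR}), there are channels $\cR$ with $\sum_xp(x)F(\sigma_x,\cR(q_x))\to1$, so $\|\sigma_x-\cR(q_x)\|_1\to0$ for each $x$. Monotonicity and (\ref{eq:PS}) give
\begin{align}
F(\sigma_x,\sigma_y)&\le F(q_x,q_y)=A(q_x,q_y)\notag\\
&\le A(\cR(q_x),\cR(q_y))\notag\\
&=A(\sigma_x,\sigma_y)+o(1).\label{eq:sandwich}
\end{align}
Write $F_\omega=F(\omega_x,\omega_y)$, and similarly $A_\omega,F_\rho,A_\rho$. By multiplicativity,
\[
F_\omega(F_\rho-A_\rho)+(F_\omega-A_\omega)A_\rho=F_\omega F_\rho-A_\omega A_\rho\le o(1).
\]
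Since $F\ge A$, both terms on the left tend to zero.

Equality $F_\rho=A_\rho$ forces $\sqrt{\rho_x}\sqrt{\rho_y}\ge0$, and hence commutation. So $F_\omega\to0$ for adjacent letters, which is (i). Incompatible letters are adjacent or have $A_\rho=0$. In both cases $A(\sigma_x,\sigma_y)\to0$, and (\ref{eq:sandwich}) gives (iii).

For (ii), $A_\rho>0$ implies $\eta:=F_\omega-A_\omega\to0$. Write $T=a_xa_y=v|T|$ with $v$ unitary. Then $\|(v-I)|T|^{1/2}\|_2^2=2\eta$ and $\||T|^{1/2}\|_2\le1$. By Cauchy--Schwarz, $\|T-|T|\|_1\le\sqrt{2\eta}$, so $\|T-T^\dagger\|_1\le2\sqrt{2\eta}$.
\end{proof}

Part (i) says that each edge can be resolved by some measurement of $W$. We need one measurement that resolves all edges.

\begin{lemma}\label{lem:round}
Fix a graph on a finite set $S$. Suppose that $\|[a_x,a_y]\|_1\to0$ for all $x,y\in S$, and that $\|a_xa_y\|_1\to0$ for adjacent $x,y$. Then there are POVMs on $W$ whose outcomes are independent sets, such that for each $x\in S$ the outcome on $\omega_x$ contains $x$ with probability tending to one.
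\end{lemma}

\begin{proof}
Put $a=\sum_{x\in S}a_x$, so that $\|a\|_2\le|S|$. We may restrict $W$ to the support of $a$. The operators
\[
b_x=2\int_0^\infty e^{-ta}a_xe^{-ta}\,dt
\]
form a POVM and satisfy $b_xa+ab_x=2a_x$. Write $T\approx T'$ for $\|T-T'\|_2\to0$. This relation survives multiplication, on either side, by operators of bounded norm.

\emph{Step 1: $b_x$ almost commutes with $a$.} We have $[b_x,a^2]=2[a_x,a]$. With $v=e^{ib_x}$, (\ref{eq:PS}) yields
\[
\|[v,a]\|_2^2\le\|va^2v^\dagger-a^2\|_1\le\|[b_x,a^2]\|_1\to0.
\]
For $s,t\in[0,1]$ we have $|s-t|\le2|e^{is}-e^{it}|$. In an eigenbasis of $b_x$, this gives $\|[b_x,a]\|_2\le2\|[v,a]\|_2$. Hence
\begin{equation}\label{eq:move}
b_xa\approx a_x\approx ab_x .
\end{equation}

\emph{Step 2: the $b_x$ inherit the relations of the $a_x$.} By (\ref{eq:move}) and Cauchy--Schwarz, $\|ab_xb_ya-a_xa_y\|_1\to0$. Let $c$ be any commutator $[b_x,b_y]$, or a product $b_xb_y$ with $x,y$ adjacent. The hypotheses give $\|aca\|_1\to0$. Since $ac^\dagger\approx c^\dagger a$ and $\|c\|\le2$,
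\[
\|ca\|_2^2=\Tr(ac^\dagger ca)=\Tr(c^\dagger aca)+o(1)\to0.
\]
For fixed words $w,w'$ in the $b_y$, it follows that $wcw'a\approx wcaw'\approx0$. Thus, for fixed $k$, the factors $b_{y_i}$ in $b_{y_1}\cdots b_{y_k}a$ may be reordered up to $\approx$, and the expression is $\approx0$ if two indices are adjacent. Both rules also hold for factors $\sqrt{b_y}$, because $\sqrt t$ is a uniform limit on $[0,1]$ of polynomials without constant term.

\emph{Step 3: the measurement.} Apply the instrument with Kraus operators $\sqrt{b_y}$ a total of $k$ times. On $\omega_x$, the outcome sequence $y_1,\dots,y_k$ has probability
\[
\big\|\sqrt{b_{y_k}}\cdots\sqrt{b_{y_1}}\,b_xa\big\|_2^2+o(1).
\]
This tends to zero if the sequence contains adjacent letters. By reordering and summing, the probability that $x$ never appears is
\[
\Tr\big[a\,b_x^2(I-b_x)^ka\big]+o(1)\le|S|^2/k+o(1).
\]
Output $\{y_1,\dots,y_k\}$ if this set is independent, and the empty set otherwise. Letting $k$ grow slowly enough along the sequence proves the lemma.
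\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}[Converse]
Let the source be regular, and let $(R_0,H(X|B))$ be achievable with entanglement. Theorem~\ref{thm:region} provides extensions and POVMs with
\[
\limsup I(X;W|B)\le R_0,\qquad\Delta\to0.
\]

We claim that every cluster $S$ admits POVMs as in the conclusion of Lemma~\ref{lem:round}. Under (A), the hypotheses of that lemma are supplied by Lemma~\ref{lem:pairs}. Under (B), let $S_0$ be the set of removed letters and $S_1,\dots,S_k$ the commutation classes of the rest. If $k=0$, output $S$. Otherwise, let $\bar\omega_i$ be the uniform average of $\omega_x$ over $S_i$. For $i\ne j$, the triangle inequality for block matrices and Lemma~\ref{lem:pairs}(i) give
\[
F(\bar\omega_i,\bar\omega_j)\le\sum_{x\in S_i,\,y\in S_j}\|a_xa_y\|_1\to0.
\]
The pretty good measurement identifies $i$ with average error at most $k^{-1}\sum_{i\ne j}F(\bar\omega_i,\bar\omega_j)$ \cite{BK}. On outcome $i$, output the independent set $S_0\cup S_i$. This proves the claim.

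Let $Z$ be the cluster of $X$. Letters in different clusters are incompatible, so by Lemma~\ref{lem:pairs}(iii), $Z$ can be guessed from $U$ with vanishing error. Hence $H(Z|WB)\le H(Z|U)\to0$. Let $\widetilde W$ be the outcome of applying the POVM of cluster $Z$ to $W$. As $Z$ is a function of $X$, this defines a classical extension, and data processing gives
\begin{align*}
H(X|WB)&=H(Z|WB)+H(X|ZWB)\\
&\le H(X|\widetilde WB)+o(1).
\end{align*}
So $\limsup I(X;\widetilde W|B)\le R_0$ and $\Pr\{X\in\widetilde W\}\to1$. The alphabet of $\widetilde W$ is fixed and finite, so the laws of $(X,\widetilde W)$ have a limit point. This point is feasible in (\ref{eq:HG}), and therefore $H_G(X|B)\le R_0$.
\end{proof}

\begin{proof}[Direct Coding Theorem]
For any source, take an optimal $W$ in (\ref{eq:HG}). Read its value $w$, measure $B$ in a common eigenbasis of $\{\rho_x\}_{x\in w}$, and let $U$ record both results. Then $\Delta=0$, and the classical case of Theorem~\ref{thm:region} applies.
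\end{proof}

\begin{corollary}
For any source, $R_0^*=H(X|B)$ if and only if no two distinct letters are compatible. The same holds for $\Rea$.
\end{corollary}

\begin{proof}
If there is no compatible pair, the clusters are singletons and the source is regular. Independent sets then consist of mutually orthogonal states, so $H(X|WB)=0$ in (\ref{eq:HG}). Conversely, suppose that $x\ne y$ are compatible. Take $W=\{x,y\}$ when $X\in\{x,y\}$, and $W=\{X\}$ otherwise. Then $H(X|WB)>0$, so $H_G(X|B)<H(X|B)$.
\end{proof}

\subsection{Sources that are not regular}

Lemma~\ref{lem:pairs} puts no constraint on $\omega_x,\omega_y$ when $\rho_x\perp\rho_y$. This freedom can be exploited, and both equalities of Theorem~\ref{thm:main} can fail.

\begin{theorem}\label{thm:counter}
Let $\epsilon>0$.
\begin{itemize}
\item[(a)] Some source has $R_0^*\ge H(X|B)-\epsilon$ and $\Rea\le H(X|B)-1+\epsilon$.
\item[(b)] Some source has $H_G(X|B)\ge H(X|B)-\epsilon$ and $R_0^*\le H(X|B)-1/20$.
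\end{itemize}
\end{theorem}

The idea in (b) is that the side information of one letter serves as the quantum system $W$ for another.

\begin{proof}
Let $d\ge4$ be a power of two, $\cV=\mathbb F_2^d$ and $N=2^d$. Let $O\subset\cV$ contain the words of weight $d/2$, and $O'$ the other nonzero words. Two of the vectors $\ket{\psi_u}=d^{-1/2}\sum_i(-1)^{u_i}\ket{i}$ are orthogonal exactly when their labels differ by an element of $O$. The Hadamard code $\cC$ is a subspace of size $d$ contained in $O\cup\{0\}$. Write $\bar u=u+\cC$, and let the vectors $\ket{\bar u}$ form an orthonormal basis of $\mathbb C^{N/d}$.

Let $\alpha$ be the largest size of a subset of $\cV$ with no difference in $O$. The Frankl--R\"odl theorem \cite{FRo} states that $\alpha\le(2-c)^d$ for an absolute $c>0$ whenever $4$ divides $d$. Hence $\gamma:=d\alpha/N\to0$. Fix $d$ with $\gamma\le1/2$ and $h(\gamma)\le\epsilon/2$.

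Finally, for any graph on $k$ vertices with adjacency matrix $\Gamma$, there are unit vectors $\ket{\phi_z}$ with Gram matrix $I+\Gamma/k$. Their projectors fail to commute on edges and are orthogonal on non-edges. We say that they \emph{represent} the graph.

\emph{The source for (a).} Let $X=*$ with probability $1/2$, and otherwise let $X$ be uniform on $\cV$. Let the $\phi_u$ represent the graph of differences in $O$. For small $\kappa>0$, put
\[
\rho_*=\tfrac dN I\oplus0,\qquad\rho_u=(1-\kappa)\proj{\bar u}\oplus\kappa\phi_u .
\]
The edges of $G$ are the pairs with difference in $O$, and pairs with difference in $O'$ are orthogonal.

Take $\omega_*=I/d$ and $\omega_u=\psi_u$. The states $\omega_u\otimes\rho_u$ are mutually orthogonal and commute with $\omega_*\otimes\rho_*$, so a common eigenbasis gives $\Delta=0$. Each of the $N$ eigenvectors $\ket{\psi_u}\ket{\bar u}$ has joint probability $1/(2N)$ with $*$ and $(1-\kappa)/(2N)$ with $u$. The other outcomes determine $X$. By Theorem~\ref{thm:region},
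\begin{equation}\label{eq:ea}
\Rea\le H(X|B)-\big(1-\tfrac\kappa2\big)h\big(\tfrac1{2-\kappa}\big).
\end{equation}

For the unassisted bound, define a classical variable $Y$. It is a uniform coset if $X=*$. If $X=u$, it equals the coset $\bar u$ with probability $1-\kappa$ and the word $u$ otherwise. Then $B$ can be prepared from $Y$. Take unassisted codes achieving $(R_0^*,H(X|B))$, and put $V=(J,K,X_{<J},Y_{>J})$. The calculation (\ref{eq:Kbound}), with $Y$ in place of $B$, gives $\limsup I(X;V|Y)\le R_0^*$.

The system $W=(J,K,X_{<J},B_{>J})$ has $\Delta\to0$ and can be prepared from $V$. By Lemma~\ref{lem:pairs}(i) and monotonicity, the laws of $V$ given adjacent letters have vanishing fidelity. Since $V$ is classical, Lemma~\ref{lem:round} applies to it with $S=\cX$. Passing to a limit point as before gives $R_0^*\ge H_G(X|Y)$, with the same graph $G$.

An independent set $w$ contains at most $\alpha$ words, and at most one from each coset. Given $w$ and $Y$, guess the word of $w$ consistent with $Y$, or $*$ if there is none. This guess errs only if $X=*$, and then with probability at most $\gamma$. The guess and the error indicator determine $X$, so
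\[
R_0^*\ge H_G(X|Y)\ge H(X|Y)-h(\gamma).
\]
As $\kappa\to0$, we have $H(X|B)-H(X|Y)\to0$, and the last term of (\ref{eq:ea}) tends to one. This proves (a).

\emph{The source for (b).} Partition $\cV^2\setminus\{0\}$ into
\begin{align*}
T_1&=(O'\times\cV)\cup(\{0\}\times O),\\
T_2&=(O\times\cV)\cup(\{0\}\times O').
\end{align*}
For $z=(u,v)$, put $\ket{\xi^1_z}=\ket{\psi_u}\ket{\bar v}$ and $\ket{\xi^2_z}=\ket{\psi_v}\ket{\bar u}$, both in $\mathbb C^N$. Let the $\phi^s_z$ represent the graph of differences in $T_s$. The source letter is $X=(s,z)$, where $s\in\{1,2\}$ is uniform. Independently, $z=*$ with probability $1/2$, and otherwise $z$ is uniform on $\cV^2$. The states are
\begin{align*}
\rho_{s,*}&=\proj{s}\otimes(I/N\oplus0),\\
\rho_{s,z}&=\proj{s}\otimes\tfrac12(\xi^s_z\oplus\phi^s_z).
\end{align*}
By construction, $\rho_{s,z}$ and $\rho_{s,z'}$ fail to commute if $z+z'\in T_s$, and are orthogonal if $z+z'\in T_{3-s}$. The states $\rho_{s,*}$ commute with all others.

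A subset of $\cV^2$ with all differences in $T_2$ has at most $d$ first coordinates, each with at most $\alpha$ second coordinates. For $T_1$, the roles of $d$ and $\alpha$ are exchanged. So, for each $s$, an independent set contains at most $d\alpha=\gamma N$ letters $(s,z)$ with $z\ne*$, and their states have mutually orthogonal supports. Read $s$, measure these supports, and guess $*$ if none is found. This errs only if $z=*$, and then with probability at most $\gamma$. As above, $H_G(X|B)\ge H(X|B)-h(\gamma)$.

Now code two letters $(s,z),(s',z')$ together. With probability $1/4$, we have $s\ne s'$ and either both or neither of $z,z'$ equal $*$. On this event let $W=(s,g)$, where $g=z+z'$, or $g$ is uniform on $\cV^2$ if $z=z'=*$. Off this event, let $W$ reveal both letters.

Consider $W=(1,g)$; the case $s=2$ is symmetric. With probability $1/2$, Bob holds $\rho_{1,*}\otimes\rho_{2,*}$. Otherwise he holds $\rho_{1,z}\otimes\rho_{2,z+g}$ for a uniform $z$. The latter $N^2$ states are mutually orthogonal: the first factor separates differences in $T_2$, and the second those in $T_1$. All the states possible given $W$ therefore commute, and $\Delta=0$ is attained.

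Each of the $N^2$ common eigenvectors $\ket{\xi^1_z}\ket{\xi^2_{z+g}}$ has joint probability $1/(2N^2)$ with $(*,*)$ and $1/(8N^2)$ with $(z,z+g)$. The other outcomes determine the letters. Thus
\[
H(X^2|WB^2)=\tfrac14\cdot\tfrac58\,h(1/5)>\tfrac1{10}.
\]
The classical case of Theorem~\ref{thm:region}, applied to $\rho_{XB}^{\otimes2}$, gives $R_0^*\le H(X|B)-1/20$.
\end{proof}

\subsection{Small overheard rates}

At the other end of the trade-off, we can limit how strongly a memoryless source is locked.

\begin{theorem}\label{thm:small}
For any source, with or without entanglement, achievable pairs satisfy
\[
R_1\ge H(X)-\Iacc-2\log(e|\cX|)\sqrt{R_0}.
\]
For the uniform source on $\ket0,\ket1,\ket+,\ket-$, which has $H(X)-\Iacc=3/2$ \cite{Lock}, the rate $R_1=(3-\sqrt{R_0})/2$ is achievable without entanglement for $0\le R_0\le1$.
\end{theorem}

\begin{proof}[Converse]
Take $W,U$ satisfying (\ref{eq:R0}) and (\ref{eq:R1}), and let $P$ be the law of $XU$. Let $P'$ be its law when $WB$ is instead produced from $B$ by the channel in (\ref{eq:FR}). Then $P'$ comes from a measurement of $B$, so $H(X|U)_{P'}\ge H(X)-\Iacc$. Also,
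\[
\|\sqrt P-\sqrt{P'}\|_2^2\le2(1-2^{-R_0/2})\le R_0.
\]
For $v$ on the segment from $\sqrt P$ to $\sqrt{P'}$, put $\pi(x|u)=v(x,u)^2/\sum_{x'}v(x',u)^2$ and $\Phi(v)=-\sum_{x,u}v(x,u)^2\log\pi(x|u)$, omitting coordinates that vanish identically. At the endpoints, $\Phi$ is the conditional entropy. Its gradient has entries $-2v(x,u)\log\pi(x|u)$. Concavity of $\log^2(et)$ for $t\ge1$ gives
\[
\sum_x\pi(x|u)\log^2\pi(x|u)\le\log^2(e|\cX|).
\]
Since $\|v\|_2\le1$, the gradient has norm at most $2\log(e|\cX|)$. Integrating along the segment and using $R_1\ge H(X|U)_P$ proves the bound, which passes to the closure.
\end{proof}

\begin{proof}[Direct Coding Theorem]
Let $W$ be the basis of $X$, flipped with probability $q=(1-\sqrt{R_0})/2$. Then $I(X;W|B)=1-h(q)\le(1-2q)^2=R_0$. Measure $B$ in basis $W$, and let $U$ consist of $W$ and the outcome. Then $H(X|U)=h(q)+q$, and Theorem~\ref{thm:region} gives $R_1=1+q$.
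\end{proof}

\section{Conclusion and Discussion}\label{sec:end}

For a regular source, the rate that a quantum helper must overhear to match a decoder holding the side information is the graph entropy $H_G(X|B)$. The graph records which states fail to commute and ignores by how much. For other sources, orthogonality at one position can hide non-commutativity at another, and the formula can overestimate the threshold.

Several problems remain open. We have no single-letter formula for $R_0^*$ beyond regular sources. Below the threshold, Theorem~\ref{thm:region} gives only inner and outer bounds on the unassisted region; for instance, we do not know whether the BB84 curve $(1-h(q),1+q)$ is optimal. Finally, we left the helper's link unlimited. Constraining it would lead to a three-rate region with the region of \cite{HW} as its face $R_0=0$.

\end{document}
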